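# How Fine Must the Mesh Be? Sharp Contrast Dependence and Locking of a Finite Element Method for Variable-Coefficient Riesz-Fractional Optimal Control

Claude

*Autonomous unpublished manuscript*

**Abstract** A known finite element method for the one-dimensional Riesz-fractional diffusion equation of order $1<\alpha<2$ divides the equation by the diffusivity $K$ and then uses linear elements. It converges once the mesh size $h$ is sufficiently small. We determine how small. Let $K$ be smooth and positive, let $\Lambda$ bound $K'/K$ and its first ten derivatives, and let $H$ be the largest ratio of $K$ to its greatest quasiconvex minorant. On uniform meshes with $h$ below a fixed negative power of $\Lambda$, the scheme is always stable. Its control-to-state error, in a naturally weighted norm, is bounded above and below by $\min\{1,h+Hh^{4-\alpha}\}$ up to powers of $\Lambda$. Since $H$ can be exponential in $\Lambda$, exponentially fine meshes can be necessary. For Gaussian diffusivities of growing contrast we find the exact locking factor. We also exhibit exponentially fine meshes on which the discrete and exact optimal controls approach opposite bounds, and smooth nonuniform ones on which the stiffness matrix is singular. The undivided Galerkin scheme has no factor $H$ in its error.

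**Key words** Riesz-fractional diffusion equation; variable coefficient; optimal control; finite element method; locking; two-sided error estimate

**2010 MR Subject Classification** 35R11; 49M25; 65N30

## 1 Introduction

We consider the control problem
$$\min_{u_a\le u\le u_b}\ \frac12\|y-y_d\|_{L^2(\Omega)}^2+\frac\gamma2\|u\|_{L^2(\Omega)}^2 \tag{1.1}$$
subject to
$$-(K\,Iy')'=f+u\ \text{ in }\Omega=(0,1),\qquad y(0)=y(1)=0. \tag{1.2}$$
Here $\gamma>0$, $u_a\le u_b$ are constants, $f,y_d\in L^2(\Omega)$, and
$$Ig(x)=\frac1{\Gamma(2-\alpha)}\int|x-t|^{1-\alpha}g(t)\,\mathrm dt,\qquad 1<\alpha<2 .$$
Equation (1.2) models anomalous transport in heterogeneous media, where $K$ may range over many orders of magnitude.

The natural Galerkin form $(KIy',\phi')$ need not be coercive [10, 11]. Hao, Park, Lin and Cai [5] therefore divided the equation by $K$. With $b=K'/K$ and the space $V_h$ of continuous piecewise linear functions vanishing at $0$ and $1$, their scheme is
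$$A(y_h,\phi_h):=(Iy_h',\phi_h')-(bIy_h',\phi_h)=\Big(\frac{f+u}K,\phi_h\Big),\qquad\forall\phi_h\in V_h. \tag{1.3}$$
They obtained coercivity for small $b$. Zhou, Wang and Zheng [14] removed this restriction by a Gårding inequality and the duality argument of Schatz [9]. For (1.1)–(1.3) on uniform meshes they proved an $L^2$ error bound $Ch^{1-2\epsilon}$ for sufficiently small $h$. Indirect and Petrov–Galerkin methods are studied in [12, 13].

We ask what "sufficiently small" means in terms of $K$. We know of no earlier work on this question, and it is not settled by tracking constants, for the following reasons.

(a) The Gårding constant is polynomial in $b$, but the adjoint solution can be exponentially large. An upper bound cannot show whether this growth affects the computed solution. For $\alpha=2$ it does not (Remark 4.4).

(b) Solvability and accuracy may require different mesh sizes, and the Schatz argument does not separate them.

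(c) The coefficient tested in [14], $K=\mathrm e^x$, is monotone. The effect found below needs an interior peak.

To state the answer, define
$$K^\flat(x)=\max\Big\{\min_{[0,x]}K,\ \min_{[x,1]}K\Big\},\qquad H=\max_{[0,1]}\frac K{K^\flat},\qquad \Lambda=4+\max_{0\le j\le10}\|b^{(j)}\|_\infty .$$
The function $K^\flat$ is the greatest quasiconvex minorant of $K$. Thus $H$ is the largest ratio of a peak of $K$ to the higher of the two lowest values on its two sides. Let $S$ and $S_h$ be the solution operators of (1.2) and (1.3), and put
$$\|f\|_\flat=\|f/K^\flat\|_{L^2(\Omega)},\qquad \mathcal E=\sup_{f\ne0}\frac{\|Sf-S_hf\|_{L^2(\Omega)}}{\|f\|_\flat}.$$
In these norms $\|S\|$ lies between two fixed powers of $\Lambda$, so $\mathcal E$ is a relative error.

Our main result (Theorems 4.2 and 4.3) gives an exponent $m=m(\alpha)$ with the following property. For every positive $K\in C^{11}[0,1]$ and every uniform mesh with $h\le\Lambda^{-m}$, the scheme is uniquely solvable and
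$$\Lambda^{-m}\min\{1,\ h+Hh^{4-\alpha}\}\ \le\ \mathcal E\ \le\ \Lambda^{m}\min\{1,\ h+Hh^{4-\alpha}\}. \tag{1.4}$$
Up to powers of $\Lambda$, convergence therefore starts at $h=H^{-1/(4-\alpha)}$, and the first-order regime starts at $h=H^{-1/(3-\alpha)}$. Suppose that $K=\mathrm e^{\lambda\varphi}$ with $\varphi$ smooth and not quasiconvex. Then $\Lambda$ grows linearly in $\lambda$, while both mesh sizes are exponentially small.

For $K=\mathrm e^{\lambda x(1-x)}$ and $\lambda\to\infty$ we prove a sharper law, $S_h\approx S/(1+\Theta)$ with an explicit $\Theta$ (Theorem 5.1). On some smooth nonuniform meshes $\Theta$ is negative, and the matrix becomes singular. The undivided Galerkin scheme, whose lack of coercivity motivated (1.3), has error at most $\Lambda^mh$ for $h\le\Lambda^{-m}$ and any $H$ (Theorem 4.5).

The cause is loss of conservation. Mass balance across a peak is obtained by testing with $K$, which does not belong to $V_h$. The defect acts as a spurious source of size $h^{4-\alpha}Ky''''$. By nonlocality $y''''$ is not small on the peak, even though $y$ is driven by the valleys.

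Preasymptotic failure of Galerkin methods is familiar for the Helmholtz equation [1], and exponential ill-conditioning is familiar for turning point problems [7]. The zeta value in our constant is of the kind found in Navot's Euler–Maclaurin formula [8]. All integrals in (1.3) are taken to be exact, and we do not optimize $m$.

Section 2 fixes notation. Section 3 contains coefficient-explicit estimates and a sign property for the continuous problem. Section 4 proves (1.4) and the control estimates. Section 5 treats the Gaussian diffusivity.

## 2 Preliminaries

Let $(\cdot,\cdot)$ and $\|\cdot\|$ be the inner product and norm of $L^2(\Omega)$. Functions on $\Omega$ are extended by zero, and $Ig$ is defined on all of $\mathbb R$. Put
$$\omega(x)=x(1-x),\qquad\rho=\omega^{\alpha/2-1},\qquad c_\alpha=2|\cos(\pi\alpha/2)|.$$

**Assumption A** $K\in C^{11}[0,1]$ is positive. The nodes are $x_j=\tau^{-1}(jh)$ with $h=1/N$. Here $\tau$ is a fixed smooth diffeomorphism of $\mathbb R$ with $\tau'>0$, $\tau(0)=0$ and $\tau(1)=1$. We write $\mu=1/\tau'$. Uniform meshes correspond to $\tau(x)=x$.

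Assumption A holds throughout. The constants $C,c,m>0$ depend only on $\alpha$ and $\tau$ and may change from line to line. We write $X\lesssim Y$ for $X\le\Lambda^mY$. We say that **$h$ is small** if $h\le\Lambda^{-m}$ for a sufficiently large $m$. Neither convention hides a dependence on $H$. We often use
$$K(x)\le\mathrm e^{\Lambda|x-t|}K(t),\qquad K^\flat(x)\le\mathrm e^{\Lambda|x-t|}K^\flat(t),\qquad|K^{(j)}|\lesssim K\quad(j\le11).$$

The operator $I$ has symbol $c_\alpha|\xi|^{\alpha-2}$, so $\mathcal Tw:=-(Iw')'=c_\alpha(-\Delta)^{\alpha/2}w$. We equip $V=H_0^{\alpha/2}(\Omega)$ with the inner product $a(w,p)=\langle\mathcal Tw,p\rangle$ and its norm $\|\cdot\|_V$. Since $\|Iw'\|_{L^2(\mathbb R)}\le C\|w\|_V$,
$$|A(w,p)|\le C\Lambda\|w\|_V\|p\|_V,\qquad\|w\|_V^2\le2A(w,w)+C\Lambda^2\|w\|^2 . \tag{2.1}$$
For $w\in V$ and $p\in H^1_0(\Omega)$,
$$A(w,p)=(Iw',p'-bp),\qquad|(Iw',p)|\le C\|w\|\,\|p'\|. \tag{2.2}$$

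Define
$$[\psi]=\|\psi\|+\sup_{t\ne0}|t|^{-(\alpha-1)/2}\|\psi(\cdot+t)-\psi\|_{L^2(\mathbb R)}.$$
Then $[\rho]<\infty$ and $[\psi]\le C\|\psi\|_{H^1(\Omega)}$. Let $\mathcal X$ consist of the $w\in H_0^1(\Omega)$ with $\|w\|_{\mathcal X}:=[w']<\infty$. This is the space of functions in $B^{(\alpha+1)/2}_{2,\infty}(\mathbb R)$ supported in $\bar\Omega$. For $w\in\mathcal X$ we have $Iw'\in H^t(\mathbb R)$ for all $t<(3-\alpha)/2$. Hence $\|Iw\|_{C^1(\mathbb R)}\le C\|w\|_{\mathcal X}$.

Let $\bar\psi$ denote the cellwise average of $\psi$, and let $\mathcal I_h$ be nodal interpolation. We have $\|\psi-\bar\psi\|\le Ch^{(\alpha-1)/2}[\psi]$. If $w\in H^1_0(\Omega)$ vanishes at the nodes, then $\|w\|\le Ch\|w'\|$, and so $\|w\|_V\le Ch^{1-\alpha/2}\|w'\|$. Therefore
$$\|w-\mathcal I_hw\|_V\le Ch^{1/2}\|w\|_{\mathcal X}. \tag{2.3}$$

Let $G$ be the inverse of $\mathcal T:V\to V'$.

**Lemma 2.1** ([2, Theorem 1.1]) $\|Gg\|_{\mathcal X}\le C\|g\|$ for $g\in L^2(\Omega)$.

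**Lemma 2.2** ([3, 4]) The function $I\rho$ is constant on $\Omega$, so $(Iw',\rho)=0$ for all $w\in V$. The kernel of $G$ is $M(x,t)\,\omega(t)^{\alpha/2}$, where
$$M(x,t)=\frac{\omega(x)^{\alpha/2}}{c_\alpha\Gamma(\alpha/2)^2}\int_0^1\frac{\theta^{\alpha/2-1}\,\mathrm d\theta}{\sqrt{(x-t)^2+4\theta\,\omega(x)\omega(t)}} . \tag{2.4}$$

Formula (2.4) is Riesz's formula after rescaling its integration variable. Note that
$$(x-t)^2+4\omega(x)\omega(t)=(x+t-2xt)^2\ge\omega(x)^2 .$$
Hence $0\le M(x,t)\le C\rho(x)$, and $t\mapsto M(\cdot,t)$ is continuous from $[0,1]$ to $L^2(\Omega)$. Also
$$M(\cdot,0)+M(\cdot,1)=\frac{\rho}{c_\alpha\Gamma(\alpha/2)\Gamma(1+\alpha/2)} . \tag{2.5}$$

## 3 Analysis of the State and Adjoint Equations

Except in statements about the control problem, $f$ now denotes the whole source term. Thus $y=Sf\in V$ solves $A(y,p)=(f/K,p)$ for all $p\in V$.

### 3.1 Coefficient-Explicit Stability

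The representation in the next lemma is due to [12]; see also [14, Lemma 3.5]. We record its dependence on $K$.

**Lemma 3.1** Given $z\in L^2(\Omega)$, put $\psi=(Gz)'-C_z\rho$, with $C_z$ chosen so that $\int_0^1\psi/K=0$. Put $q(x)=\int_0^x\psi/K$ and $p=Kq$. Then $p'-bp=\psi$, $A(w,p)=(w,z)$ for all $w\in V$, and
$$[\psi]\lesssim\|z\|,\qquad|q|\lesssim\|z\|/K^\flat . \tag{3.1}$$
Moreover, $S$ is well defined and $\|Sf\|_{\mathcal X}\lesssim\|f\|_\flat$.

**Proof** We have $\rho\ge1$, and $K\le\mathrm e\min K$ on an interval of length $1/\Lambda$. Hence $|C_z|\le C\Lambda\|z\|$, and Lemma 2.1 bounds $[\psi]$. Integrating $\psi/K$ from $0$ or from $1$ gives $|q|\le\|\psi\|_{L^1}/K^\flat$. By (2.2) and Lemma 2.2, $A(w,p)=a(w,Gz)=(w,z)$.

Any solution of the state equation satisfies $(y,z)=(f,q)$, so $\|y\|\lesssim\|f\|_\flat$. Existence follows from (2.1) and the Fredholm alternative. Since $\|f/K\|\le\|f\|_\flat$, (2.1) also gives $\|y\|_V\lesssim\|f\|_\flat$. Finally, apply Lemma 2.1 to $\mathcal Ty=f/K+bIy'$. □

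### 3.2 A Sign Property

The next lemma says that $w''''$ is positive, in a weak sense, wherever $Iw$ stays close to its maximum. It underlies both the stability theorem and the lower bound.

**Lemma 3.2** For each $m_0$ there is $m_1\ge1$ with the following property. Suppose that $\|w\|_{\mathcal X}\le\Lambda^{m_0}$ and that $v=Iw$ satisfies $\max_{\mathbb R}v=\|v\|_\infty=1$. Then, with $d=\Lambda^{-m_1}$:

(i) $v\le1-d$ outside $(2d,1-2d)$;

(ii) every nonnegative $P\in C_c^5(\Omega)$ satisfies
$$(w,P'''')\ge d\,\|P\|_{L^1}-C\|P\|_{C^5}\max_{\operatorname{supp}P}(1-v).$$

**Proof** Implied exponents here may depend on $m_0$. The function $v$ has Lipschitz constant $L\lesssim1$, and $|v(x)|\le C\|w\|\operatorname{dist}(x,\Omega)^{1-\alpha}$. So there is $R$ with $2\le R\lesssim1$ such that $|v|\le1/2$ for $|x|\ge R$. Since $2-\alpha<1$, the inversion formula
$$w(x)=c_\alpha^{-1}(-\Delta)^{1-\alpha/2}v(x)=C\int_{\mathbb R}\frac{v(x)-v(t)}{|x-t|^{3-\alpha}}\,\mathrm dt$$
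holds at every point.

Let $x\notin\Omega$ and suppose that $\varepsilon=1-v(x)\le1/4$. Then $|x|\le R$ and $w(x)=0$. The numerator is at least $-\min\{\varepsilon,L|x-t|\}$ everywhere, and at least $1/4$ for $t>2R$. Hence $\varepsilon^{\alpha-1}L^{2-\alpha}\ge cR^{\alpha-2}$. Thus $1-v\gtrsim1$ outside $\Omega$, and the Lipschitz bound gives (i).

For (ii), put $Q=-c_\alpha^{-1}(-\Delta)^{1-\alpha/2}P''''$. Since $\int_{\mathbb R}Q=0$, we have $(w,P'''')=\int_{\mathbb R}(1-v)Q$. On the support of $P$ we use $|Q|\le C\|P\|_{C^5}$. Off the support, four integrations by parts give
$$Q(x)=c\int P(t)|x-t|^{\alpha-7}\,\mathrm dt\ge0.$$
The region $x>R$ alone contributes at least $cR^{\alpha-6}\|P\|_{L^1}$. □

## 4 Finite Element Approximation

### 4.1 The Conservation Defect

For $P\in C_c^{11}(\Omega)$ define
$$J_hP=\mathcal I_h\Big(P-\frac{h^2}{12}\mu^2P''\Big)\in V_h,\qquad\mathcal R_hP=\nu h^{4-\alpha}\big(\mu^{4-\alpha}P''\big)'',$$
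where $\nu=2c_\alpha(2\pi)^{\alpha-4}\zeta(4-\alpha)>0$ and $\zeta$ is the Riemann zeta function. The correction in $J_h$ removes the leading local mean of the interpolation error.

**Lemma 4.1** For small $h$ and all $w\in V_h$,
$$|A(w,J_hP-P)-(w,\mathcal R_hP)|\le C\Lambda h^3\|P\|_{C^{11}}\|w\|_V .$$

**Proof** Normalize $\|P\|_{C^{11}}=1$, and extend $b$ to $\mathbb R$ with $C^4$ norm at most $C\Lambda$.

*Step 1: expansion of the interpolation error.* Put $P_1=P-h^2\mu^2P''/12$. For $x\in\mathbb R$ and $t\in[0,1]$ let
$$x_L=\tau^{-1}(\tau(x)-ht),\qquad x_R=\tau^{-1}(\tau(x)+h(1-t)).$$
When $t$ is the fractional part of $\tau(x)/h$, these are the ends of the cell containing $x$. The value of $\mathcal I_hP_1-P_1$ at $x$ is then the divided-difference expression $(x-x_L)(x_R-x)P_1[x_L,x,x_R]$. Taylor's formula shows that $\epsilon:=J_hP-P$ is the value, at that $t$, of
$$h^2\mu^2P''(x)\Big(\frac{t(1-t)}2-\frac1{12}\Big)+h^3t(1-t)R(x,t).$$
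Here $|\partial_x^i\partial_t^jR|\le C$ for $i\le4$ and $j\le2$.

Expand in a Fourier series in $t$. With $\xi_k=2\pi k/h$ this gives $\epsilon=\sum_kE_k\mathrm e^{\mathrm i\xi_k\tau}$, where
$$\|E_0\|_{C^4}\le Ch^3,\qquad\Big\|E_k+\frac{h^2\mu^2P''}{(2\pi k)^2}\Big\|_{C^4}\le\frac{Ch^3}{k^2}\quad(k\ne0).$$
All $E_k$ are supported in a fixed compact interval. Put $F_k=\mu bE_k/(\mathrm i\xi_k)$ for $k\neq0$. Then $\epsilon'-b\epsilon=W'+R_0$, where
$$W=\sum_{k\ne0}(E_k-F_k)\mathrm e^{\mathrm i\xi_k\tau},\qquad R_0=E_0'-bE_0+\sum_{k\ne0}F_k'\mathrm e^{\mathrm i\xi_k\tau}.$$
We have $\|F_k\|_{C^4}\le C\Lambda h^3|k|^{-3}$. So $\|R_0\|_\infty\le C\Lambda h^3$, and $W$ is Lipschitz. By (2.2) and the symmetry of $I$,
$$|A(w,\epsilon)-(w',(IW)')|\le C\Lambda h^3\|w\|_V . \tag{4.1}$$

*Step 2: the action of $I$ on one mode.* Let $g\in C^4$ be supported in the fixed interval, and let $|\xi|\ge1$. We claim that $I(g\mathrm e^{\mathrm i\xi\tau})=\tilde g\,\mathrm e^{\mathrm i\xi\tau}$ with
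$$\|\tilde g-c_\alpha|\xi|^{\alpha-2}\mu^{2-\alpha}g\|_{C^2[0,1]}\le C|\xi|^{-1}\|g\|_{C^4}.$$
The substitution $\theta=\tau(t)-\tau(x)$ gives
$$\tilde g(x)=\frac1{\Gamma(2-\alpha)}\int|\theta|^{1-\alpha}B(x,\theta)\mathrm e^{\mathrm i\xi\theta}\,\mathrm d\theta.$$
Here $B$ is $C^4$, has compact support in $\theta$, and satisfies $B(x,0)=\mu^{2-\alpha}g(x)$. Write $B=B(x,0)\chi(\theta)+\theta B_1(x,\theta)$, where $\chi$ is a fixed cutoff equal to $1$ near $0$. The functions $|\theta|^{1-\alpha}\theta\,\partial_x^iB_1$ for $i\le2$, and $(1-\chi)|\theta|^{1-\alpha}$, have integrable $\theta$-derivatives. One integration by parts proves the claim.

*Step 3: evaluation at the nodes.* Apply Step 2 to $g_k=E_k-F_k$ with $\xi=\xi_k$, and put $Z=\sum_{k\ne0}\tilde g_k$. Summing the leading terms gives
$$\|Z+\nu h^{4-\alpha}\mu^{4-\alpha}P''\|_{C^2[0,1]}\le C\Lambda h^3 .$$
Every exponential equals $1$ at the nodes, so $IW=Z$ there. As $w'$ is constant on each cell,
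$$(w',(IW)')=(w',Z')=-(w,Z'').$$
Together with (4.1) this proves the lemma. □

We record two consequences. Let $y_h$ be any solution of (1.3) with source $f$, and put
$$y=Sf,\qquad e_h=y-y_h,\qquad\mathcal N=\|y_h\|+\|f\|_\flat .$$
Galerkin orthogonality, (2.1), (2.3) and Lemma 3.1 give $\|y_h\|_V\lesssim\mathcal N$ and $\|e_h\|_V\lesssim\|e_h\|+h^{1/2}\|f\|_\flat$. Hence, for $p_1\in\mathcal X$,
$$|A(e_h,p_1)|\lesssim\big(h^{1/2}\|e_h\|+h\|f\|_\flat\big)\|p_1\|_{\mathcal X}. \tag{4.2}$$

Call $P\in C_c^{11}(\Omega)$ *admissible* if $|P^{(j)}|\lesssim K/K^\flat$ for $j\le11$. For such $P$ we have $\|P\|_{C^{11}}\lesssim H$ and $|J_hP-P|\lesssim h^2K/K^\flat$. Since
$$A(e_h,P)=(f/K,P-J_hP)+A(y_h,J_hP-P),$$
Lemma 4.1 yields
$$|A(e_h,P)-(y_h,\mathcal R_hP)|\lesssim h^2\|f\|_\flat+Hh^3\mathcal N . \tag{4.3}$$

### 4.2 Stability on Uniform Meshes

**Theorem 4.2** There is $m=m(\alpha)$ such that, on every uniform mesh with $h\le\Lambda^{-m}$, the scheme (1.3) is uniquely solvable and $\|S_hf\|_V\le\Lambda^m\|f\|_\flat$.

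**Proof** It suffices to prove the bound for an arbitrary discrete solution $y_h$.

*Step 1: reduction to the potential.* Put $w=G(f/K+bIy_h')$ and $v=Iw$. Then $y_h$ is the $a$-orthogonal projection of $w$ onto $V_h$. Hence
$$\|w\|_{\mathcal X}\lesssim\mathcal N,\qquad\|w-y_h\|_V\lesssim h^{1/2}\mathcal N.$$
For small $h$ it follows that $\mathcal N\lesssim\|w\|+\|f\|_\flat$.

For $0<\varepsilon\le1$ we have $1\le\varepsilon^2|\xi|^\alpha+\varepsilon^{-2}|\xi|^{\alpha-2}$. Since $(w,Iw)\le\|w\|\|v\|_\infty$, Plancherel's theorem gives
$$\|w\|\le C(\varepsilon\|w\|_V+\varepsilon^{-2}\|v\|_\infty).$$
Taking $\varepsilon=\Lambda^{-m}$ we obtain $\mathcal N\lesssim\|v\|_\infty+\|f\|_\flat$.

It remains to show that $\|v\|_\infty\lesssim\|f\|_\flat$. If $v\not\equiv0$, normalize $\max v=\|v\|_\infty=1$. We show that $\delta:=h^{1/2}+\|f\|_\flat$ cannot be smaller than a sufficiently large negative power of $\Lambda$.

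Suppose that it is. Then $\mathcal N\lesssim1$, so Lemma 3.2 applies to $w$ and provides $d$. The function $\sigma=v'$ satisfies $-\sigma'=f/K+bIy_h'$ in $\Omega$. Therefore
$$\|\sigma-Iy_h'\|\lesssim h^{1/2},\qquad\|\sigma'+b\sigma\|\lesssim\delta . \tag{4.4}$$

*Step 2: an interval around the maximum.* Let $v(x_0)=1$, so that $\sigma(x_0)=0$. Let $0<\eta<d$; it will be fixed below, before the smallness of $\delta$ is imposed. Let $r$ be the first point to the right of $x_0$ where $\sigma=-\eta$. Let $l$ be the first point to the left of $x_0$ where $\sigma=\eta$. Inside $\Omega$ we have $v\ge1-\eta$ until these points are reached. By Lemma 3.2(i) they exist, and $2d<l<r<1-2d$.

Since $(K\sigma)'=K(\sigma'+b\sigma)$, (4.4) gives, for small $\delta$,
$$|K\sigma+\eta K(r)|\le\tfrac12\eta K(r)\ \text{ on }[r-d,r+d],\qquad|K\sigma-\eta K(l)|\le\tfrac12\eta K(l)\ \text{ on }[l-d,l+d]. \tag{4.5}$$
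In particular $r-l>2d$, and $v\ge1-C\eta$ on $[l-d,r+d]$.

*Step 3: mass balance on this interval.* Choose a smooth $\chi$ equal to $1$ on $[l,r]$, zero outside $[l-d,r+d]$, monotone on the two transition intervals, and with $|\chi^{(j)}|\le Cd^{-j}$. Put $P=K\chi$ and $K_1=\max_{[l,r]}K$. Then $\|P\|_{C^{11}}\lesssim K_1$ and $\|P\|_{L^1}\ge dK_1/\mathrm e$. By Lemma 3.2(ii),
$$(w,P'''')\ge(d^2/\mathrm e-\Lambda^m\eta)K_1,$$
with $m$ independent of $\eta$. Fix $\eta\gtrsim1$ so that the right side is at least $d^2K_1/3$.

On a uniform mesh $\mathcal R_hP=\nu h^{4-\alpha}P''''$. So Lemma 4.1 gives, for small $h$,
$$A(y_h,J_hP-P)\ge\nu h^{4-\alpha}\big(d^2/3-\Lambda^mh^{1/2}-\Lambda^mh^{\alpha-1}\big)K_1\ge0 .$$
By (2.2), (4.4) and (4.5),
$$A(y_h,P)=(Iy_h',K\chi')\ge\tfrac14\eta\,(K(l)+K(r)).$$

On the other hand, $|J_hP|\le CK$, and $J_hP$ vanishes outside $[l-2d,r+2d]$. On that interval $K^\flat\le\mathrm e^2(K(l)+K(r))$. Thus
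$$\tfrac14\eta\,(K(l)+K(r))\le A(y_h,J_hP)=(f/K,J_hP)\le C\|f\|_\flat\,(K(l)+K(r)).$$
Hence $\eta\le C\delta$, a contradiction. □

### 4.3 Two-Sided Error Estimate

**Theorem 4.3** There is $m=m(\alpha)$ such that (1.4) holds for every positive $K\in C^{11}[0,1]$ and every uniform mesh with $h\le\Lambda^{-m}$.

**Proof** *Upper bound.* Lemma 3.1 and Theorem 4.2 give $\mathcal E\lesssim1$ and $\mathcal N\lesssim\|f\|_\flat$.

Let $\|z\|=1$, and take $\psi,q,p$ from Lemma 3.1. Put $L=\lceil\Lambda\rceil$ and $t_i=i/L$ for $0\le i\le L$. Choose a smooth partition of unity $\{\chi_i\}$ on $[0,1]$, with $\chi_i$ supported in $|x-t_i|<3/(4L)$ and $|\chi_i^{(j)}|\le CL^j$. Split $p=P+p_1$, where
$$P=K\sum_iq(t_i)\chi_i,\qquad p_1=\sum_i\chi_ig_i,\qquad g_i(x)=K(x)\int_{t_i}^x\frac\psi K .$$
Since $q(0)=q(1)=0$, (3.1) shows that $P$ is admissible. On the support of $\chi_i$ we have $|g_i|\le\mathrm e\|\psi\|_{L^1}$ and $g_i'=\psi+bg_i$. Hence $p_1'-\psi=bp_1+\sum\chi_i'g_i$ has $H^1(\Omega)$ norm $\lesssim1$, and so $\|p_1\|_{\mathcal X}\lesssim1$.

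Apply (4.2) and (4.3) to $(e_h,z)=A(e_h,p_1)+A(e_h,P)$. This gives
$$\|e_h\|\lesssim h^{1/2}\|e_h\|+(h+Hh^{4-\alpha})\|f\|_\flat .$$
For small $h$ the first term on the right is absorbed.

*Lower bound by $h$.* Put $s=1-\alpha/2$. Take a nonnegative $\varphi\in C_c^\infty(\frac1{2\Lambda},\frac1\Lambda)$ with $\int\varphi=1$ and $\|\varphi\|_{C^2}\lesssim1$. Put $\sigma=\varphi'/\rho$ and $y=G(-\sigma')$. The function $Iy'-\sigma$ is constant on $\Omega$ and orthogonal to $\rho$, so it vanishes there. Thus $y=Sf$ with $f=-(K\sigma)'$. Since $K\le\mathrm eK^\flat$ on $(0,1/\Lambda)$, we have $\|f\|_\flat\lesssim1$.

By (2.4), $y(x)=x^{\alpha/2}(k+O(\Lambda^mx))$ for $x<1/(4\Lambda)$, where
$$k=c\int\sigma\Big(\frac{\omega^{\alpha/2}}t\Big)'\mathrm dt=c\int\varphi'\Big(2s-1-\frac st\Big)\mathrm dt=-cs\int\frac\varphi{t^2}\,\mathrm dt\le-cs .$$
In particular $\|y\|\gtrsim1$, which justifies the claim about $\|S\|$ in Section 1.

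Since $y_h(h)=2y_h(h/2)$, we get $|e_h(h)-2e_h(h/2)|\ge ch^{\alpha/2}$ for small $h$. The embedding $V\subset C^{(\alpha-1)/2}$ then gives $\|e_h\|_V^2\ge ch$. By orthogonality and (2.2),
$$A(e_h,e_h)=A(e_h,y)=(e_h,\mathcal Ty)-(Ie_h',by)\lesssim\|e_h\| .$$
Now (2.1) yields $h\lesssim\|e_h\|+\|e_h\|^2$. Hence $\mathcal E\gtrsim h$.

*Lower bound by $\min\{1,Hh^{4-\alpha}\}$.* If $H\lesssim1$, this follows from the previous step. So we may assume $H\ge\mathrm e^2T$, where $T$ with $1\le T\lesssim1$ will be fixed below. Multiplying $K$ by a constant does not change $\mathcal E$. We therefore assume $K(x_*)=H$ and $K^\flat(x_*)=1$ at some point $x_*$.

On each side of $x_*$ there is a point where $K\le1$. Let $U=(l,r)$ be the component of $\{K>T\}$ containing $x_*$. Then $K(l)=K(r)=T$, and $x_*$ is at distance at least $2/\Lambda$ from $l$ and $r$. On $U$ we have $K^\flat=1$ and $K\le H$.

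Let $f$ be the indicator of $|x-x_*|<1/\Lambda$, normalized so that $\int f=1$. Then $\|f\|_\flat\lesssim1$. Put $y=Sf$ and $v=Iy$. The flux $F=Kv'$ is nonincreasing, with $F(0)-F(1)=1$. Also $\int\rho F/K=0$ by Lemma 2.2, so $F(0)\ge0\ge F(1)$. Hence $v$ first increases and then decreases on $[0,1]$, with a maximum in $U$, and $|v'|\le1/T$ on $U$.

On one side of the support of $f$ we have $|F|\ge1/2$. That side contains an interval of length $1/\Lambda$ on which $K\le\mathrm e$. Consequently $\|v\|_\infty\gtrsim1$. By Lemma 3.2(i), applied to one of $\pm y/\|v\|_\infty$, each extreme value $\pm\|v\|_\infty$ can be attained only in $\Omega$. The minimum of $v$ on $[0,1]$ is attained at an endpoint. Therefore $\|v\|_\infty=\max_Uv$.

Take $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, equal to $1$ on $[l+1/\Lambda,r-1/\Lambda]$, and with $|\chi^{(j)}|\le C\Lambda^j$. Then $P=K\chi$ is admissible and $\|P\|_{L^1}\gtrsim H$. Lemma 3.2(ii) gives
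$$(y,P'''')\ge(\Lambda^{-m}-\Lambda^m/T)H,$$
with $m$ independent of $T$. Fix $T\lesssim1$ so that $(y,P'''')\gtrsim H$.

Since $K\le\mathrm eT$ on the support of $\chi'$, (2.2) gives $|A(e_h,P)|=|(Ie_h',K\chi')|\lesssim\|e_h\|$. Inserting $y_h=y-e_h$ in (4.3), we obtain
$$Hh^{4-\alpha}\lesssim(1+Hh^{4-\alpha})\|e_h\|+h^2+Hh^3 .$$
The last term is absorbed because $\alpha>1$. Thus $\min\{1,Hh^{4-\alpha}\}\lesssim\mathcal E+h^2\lesssim\mathcal E$. □

**Remark 4.4** For $\alpha=2$, each equation of (1.3) involves only two neighbouring slopes. After multiplication by suitable positive factors, the equations form a conservative three-point scheme with coefficient $K(1+O(\Lambda^mh))$. The dependence on $H$ in (1.4) is thus a fractional effect.

### 4.4 The Conservative Scheme and the Optimal Control

Let $\hat y_h=\hat S_hf\in V_h$ solve the undivided scheme
$$(KI\hat y_h',\phi_h')=(f,\phi_h),\qquad\forall\phi_h\in V_h. \tag{4.6}$$

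**Theorem 4.5** Under Assumption A there is $m=m(\alpha,\tau)$ such that, for $h\le\Lambda^{-m}$, the scheme (4.6) is uniquely solvable and $\|Sf-\hat S_hf\|\le\Lambda^mh\|f\|_\flat$.

**Proof** Let $e_h=y-\hat y_h$ for any solution $\hat y_h$. By (2.2), $A(e_h,K\phi_h)=0$ for all $\phi_h\in V_h$.

For $p\in H^1_0(\Omega)$ put $\Pi p=K\mathcal I_h(p/K)$ and $\psi=p'-bp$. The function $\epsilon=p-\Pi p$ vanishes at the nodes, and $\epsilon'-b\epsilon=\psi-K\overline{\psi/K}$. For small $h$ it follows that
$$\|p-\Pi p\|_V\le Ch^{1-\alpha/2}\big(\|\psi-\bar\psi\|+\Lambda h\|\psi\|\big). \tag{4.7}$$
For the adjoint solution of Lemma 3.1, the right side is $\lesssim h^{1/2}\|z\|$. Hence $\|e_h\|\lesssim h^{1/2}\|e_h\|_V$.

Next take $p=\xi_h:=\mathcal I_hy-\hat y_h$. Then $\psi-\bar\psi=\overline{b\xi_h}-b\xi_h$. So (4.7) and the inverse inequality $\|\xi_h'\|\le Ch^{\alpha/2-1}\|\xi_h\|_V$ give $\|\xi_h-\Pi\xi_h\|_V\lesssim h\|\xi_h\|_V$. Therefore
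$$A(e_h,e_h)=A(e_h,y-\mathcal I_hy)+A(e_h,\xi_h-\Pi\xi_h)\lesssim\|e_h\|_V\big(h^{1/2}\|f\|_\flat+h\|e_h\|_V\big).$$
By (2.1), $\|e_h\|_V\lesssim h^{1/2}\|f\|_\flat$ for small $h$. This gives both uniqueness and the estimate. □

As in [6, 14], the discrete control problem is (1.1) with $S$ replaced by $S_h$ or $\hat S_h$. Denote its solution by $u_h$ or $\hat u_h$, respectively. If $u_1,u_2$ are the optimal controls for two bounded operators $S_1,S_2$, then adding the two variational inequalities gives
$$\gamma\|u_1-u_2\|\le\|S_1^*(S_1(f+u_1)-y_d)-S_2^*(S_2(f+u_1)-y_d)\|. \tag{4.8}$$
If $K\ge1$, then $\|\cdot\|_\flat\le\|\cdot\|$, and Theorems 4.2, 4.3 and 4.5 give the following estimate.

**Corollary 4.6** Let $K\ge1$, and let the mesh be uniform with $h\le\Lambda^{-m}$. Then
$$\|u-u_h\|\le C_0\Lambda^m(h+Hh^{4-\alpha}),\qquad\|u-\hat u_h\|\le C_0\Lambda^mh,$$
where $C_0$ depends only on $\gamma,u_a,u_b,\|f\|$ and $\|y_d\|$.

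## 5 An Explicit Example

We conclude with an example in which the leading constant can be computed. Let $K=\mathrm e^{\lambda x(1-x)}$. Then $K^\flat=1$, $H=\mathrm e^{\lambda/4}$ and $\Lambda=4+2\lambda$. Suppose that
$$\mu'(\tfrac12)=0,\qquad g_\tau:=12+\frac{\mu''(1/2)}{\mu(1/2)}\ne0 .$$
Uniform meshes have $g_\tau=12$. The map $\tau(x)=x+\frac1{6\pi}\sin2\pi x$ has $g_\tau=12-2\pi^2<0$, and its cell lengths differ by a factor of at most two. Define
$$\Theta=\frac{\pi^{\alpha-7/2}(2-\alpha)(4-\alpha)\zeta(4-\alpha)}{\Gamma(\alpha/2)}\;g_\tau\;\big(h\mu(\tfrac12)\big)^{4-\alpha}\,\frac{\mathrm e^{\lambda/4}}{\lambda^{(1+\alpha)/2}},$$
$$S_\infty f=\kappa\rho\int_0^1f,\qquad\kappa=\frac1{2c_\alpha\Gamma(\alpha/2)} .$$

**Theorem 5.1** There is $m=m(\alpha,\tau)$ such that the following statements hold. Operator limits are taken in the norm of operators on $L^2(\Omega)$.

(a) $\lambda^{\alpha/2}S\to S_\infty$ as $\lambda\to\infty$.

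(b) Fix $\delta>0$. For large $\lambda$, the scheme (1.3) is uniquely solvable whenever $h\le\Lambda^{-m}$ and $|1+\Theta|\ge\delta$. Uniformly over these $h$,
$$\Big\|\lambda^{\alpha/2}S_h-\frac{S_\infty}{1+\Theta}\Big\|\to0\qquad(\lambda\to\infty).$$

(c) If $g_\tau<0$, then for every large $N$ there is $\lambda_N$ at which the stiffness matrix of (1.3) is singular. These values satisfy $\Theta\to-1$. In particular, $\lambda_N\sim4(4-\alpha)\log N$.

**Proof** *Step 1: the continuous problem.* Let $y=Sf$ and $F=KIy'$. Then $F'=-f$ and $\int\rho F/K=0$. The weight $\rho/K$ is symmetric, and $|F(x)-F(t)|\le|x-t|^{1/2}\|f\|$. Hence $|F(0)+F(1)|\le C\lambda^{-1/2}\|f\|$, and so
$$\Big|F-\tfrac12\operatorname{sgn}(b)\int f\Big|\le C(\lambda^{-1/2}+\omega^{1/2})\|f\| .$$
Since $\mathcal Ty=(f+bF)/K$, we obtain
$$\Big\|(\lambda\omega)^{\alpha/2}\mathcal Ty-n_\lambda\int f\Big\|_{L^1}\le C\lambda^{-1/2}\|f\|,\qquad n_\lambda=\tfrac12(\lambda\omega)^{\alpha/2}\lambda|\omega'|\mathrm e^{-\lambda\omega}.$$
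As $\lambda\to\infty$, $n_\lambda$ converges weakly to two point masses at $0$ and $1$, each of weight $\frac12\Gamma(1+\alpha/2)$. By Lemma 2.2 and (2.5),
$$\lambda^{\alpha/2}Sf=(\kappa\rho+o(1))\int f+O(\lambda^{-1/2}\|f\|)\quad\text{in }L^2(\Omega). \tag{5.1}$$
This proves (a).

*Step 2: the size of the defect.* Take $\chi\in C_c^\infty(\Omega)$ equal to $1$ on $[1/\Lambda,1-1/\Lambda]$, with $|\chi^{(j)}|\le C\Lambda^j$. The function $P=K\chi$ is admissible. Put $\ell(w)=(w,\mathcal R_hP)$. Then $\|\ell\|\lesssim Hh^{4-\alpha}\lesssim|\Theta|$.

Write $y=y_1+y_2$, where $y_2=G(1_{[1/4,3/4]}\mathcal Ty)$. Then $\|y_2\|\le C\mathrm e^{-c\lambda}\|f\|$. The kernel $M(x,t)$ is smooth for $x\in[3/8,5/8]$ and $t\notin(1/4,3/4)$. So $y_1$ satisfies (5.1) in $C^4[3/8,5/8]$.

Let $\chi_0\in C_c^\infty(3/8,5/8)$ be fixed and equal to $1$ near $1/2$. Then $\|P-K\chi_0\|_{C^4}\le CH\mathrm e^{-c\lambda}$, and therefore
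$$\ell(y)=\nu h^{4-\alpha}\Big[\int K\chi_0\,(\mu^{4-\alpha}y_1'')''+O(H\mathrm e^{-c\lambda}\|f\|)\Big].$$
The function $K\chi_0$ concentrates at $1/2$, with mass asymptotic to $H\sqrt{\pi/\lambda}$. A Taylor expansion of $\rho$ gives
$$(\mu^{4-\alpha}\rho'')''(\tfrac12)=2^{4-\alpha}(2-\alpha)(4-\alpha)\,g_\tau\,\mu(\tfrac12)^{4-\alpha}.$$
Inserting the values of $\nu$ and $\kappa$, we find
$$\ell(Sf)=\Theta\Big[(1+o(1))\int f+O(\lambda^{-1/2}\|f\|)\Big]. \tag{5.2}$$

*Step 3: reduction to rank one.* Let $f_0$ be the indicator of $|x-\frac12|<\lambda^{-1/2}$, normalized so that $\int f_0=1$, and put $Y=Sf_0$. Since $\|f_0\|\le\lambda^{1/4}$, (5.1) and (5.2) give
$$\lambda^{\alpha/2}Y\to\kappa\rho,\qquad\vartheta:=\ell(Y)=\Theta(1+o(1)).$$

Let $\|z\|=1$, and take $\psi,q,p$ from Lemma 3.1. Put $q_0=(f_0,q)=(Y,z)$ and $p_1=p-q_0P$. Then
$$p_1(x)=\int f_0(t)\int_t^x\frac{K(x)}{K(\xi)}\psi(\xi)\,\mathrm d\xi\,\mathrm dt+q_0K(x)(1-\chi(x)).$$
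The function $K$ is unimodal, and $K\ge H/\mathrm e$ on the support of $f_0$. So the quotient under the integral is at most $\mathrm e$, and $|p_1|\lesssim1$. The identity $p_1'=\psi+bp_1-q_0K\chi'$ then gives $\|p_1\|_{\mathcal X}\lesssim1$.

For any discrete solution, $(e_h,z)=A(e_h,p_1)+(Y,z)A(e_h,P)$. By (4.2) and (4.3),
$$y_h+\ell(y_h)Y=y+r+\varepsilon Y,\qquad\|r\|\lesssim h^{1/2}\mathcal N,\qquad|\varepsilon|\lesssim|\Theta|h^{\alpha-1}\mathcal N, \tag{5.3}$$
for some $r\in L^2(\Omega)$ and $\varepsilon\in\mathbb R$.

Suppose that $|1+\Theta|\ge\delta$. For large $\lambda$ we then have $|1+\vartheta|\ge c_\delta(1+|\Theta|)$. The map $w\mapsto w+\ell(w)Y$ has inverse $w\mapsto w-\ell(w)Y/(1+\vartheta)$, which sends $Y$ to $Y/(1+\vartheta)$. Apply this inverse to (5.3). For small $h$ and large $\lambda$ the term $\|y_h\|$ in $\mathcal N$ is absorbed, and
$$\Big\|y_h-y+\frac{\ell(y)}{1+\vartheta}Y\Big\|\le C_\delta\lambda^{-2}\|f\| . \tag{5.4}$$
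Taking $f=0$ gives unique solvability. Inserting (5.1) and (5.2) in (5.4) proves (b).

*Step 4: singular matrices.* Let $g_\tau<0$, and fix $0<\delta<1/2$. For large $N$ there are $\lambda_+<\lambda_-$, both asymptotic to $4(4-\alpha)\log N$, at which $1+\Theta=\delta$ and $1+\Theta=-\delta$, respectively. Between them $|1+\Theta|\le\delta$, and $h$ is exponentially small in $\lambda$.

Suppose that the matrix is nonsingular throughout $[\lambda_+,\lambda_-]$, and take $f=f_0$, so that $y=Y$. Then $(y_h,Y)$ is continuous in $\lambda$. At the two endpoints, (5.4) gives $y_h=Y/(1+\vartheta)+O(\lambda^{-7/4})$, while $\|Y\|\ge c\lambda^{-\alpha/2}$. So $(y_h,Y)$ changes sign and vanishes at some $\lambda$.

By (5.3), $y_h-r$ is a multiple of $Y$. At that $\lambda$ we therefore have $\|y_h\|\le\|r\|$, and so $\|y_h\|\lesssim h^{1/2}$. Now (5.3) gives $\|Y\|\lesssim h^{1/2}+h^{\alpha-1}$, which is impossible for large $N$. Letting $\delta\to0$ sufficiently slowly as $N\to\infty$ proves (c). □

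The following corollary shows that locking can reverse the computed control.

**Corollary 5.2** Let $K=\lambda^{-\alpha/2}\mathrm e^{\lambda x(1-x)}$, $f=0$ and $[u_a,u_b]=[0,1]$. Let $y_d$ be a constant with $\kappa y_d\int\rho\ge\gamma+\kappa^2\|\rho\|^2$. Use uniform meshes with $N=\lceil\mathrm e^{\beta\lambda}\rceil$, where $0<\beta<\frac1{4(4-\alpha)}$. Then, in $L^2(\Omega)$ as $\lambda\to\infty$,
$$u\to1,\qquad\hat u_h\to1,\qquad u_h\to0 .$$

**Proof** The prefactor in $K$ multiplies all three solution operators by $\lambda^{\alpha/2}$. Along these meshes $\Theta\to\infty$. Theorems 5.1 and 4.5 give $S\to S_\infty$, $\hat S_h\to S_\infty$ and $S_h\to0$. By (4.8), the optimal controls converge to those of the limiting operators.

For the zero operator the optimal control is $0$. For $S_\infty$ the state depends only on $\int u$, so the optimal control is constant by Jensen's inequality. It equals the projection of $\kappa y_d\int\rho\,/(\gamma+\kappa^2\|\rho\|^2)$ onto $[0,1]$, which is $1$. □

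## References

[1] Babuška I, Sauter S A. Is the pollution effect of the FEM avoidable for the Helmholtz equation considering high wave numbers? SIAM J Numer Anal, 1997, **34**: 2392–2423

[2] Borthagaray J P, Nochetto R H. Besov regularity for the Dirichlet integral fractional Laplacian in Lipschitz domains. J Funct Anal, 2023, **284**: 109829

[3] Bucur C. Some observations on the Green function for the ball in the fractional Laplace framework. Commun Pure Appl Anal, 2016, **15**: 657–699

[4] Ervin V J, Heuer N, Roop J P. Regularity of the solution to 1-d fractional order diffusion equations. Math Comp, 2018, **87**: 2273–2294

[5] Hao Z P, Park M, Lin G, Cai Z. Finite element method for two-sided fractional differential equations with variable coefficients: Galerkin approach. J Sci Comput, 2019, **79**: 700–717

[6] Hinze M. A variational discretization concept in control constrained optimization: the linear-quadratic case. Comput Optim Appl, 2005, **30**: 45–61

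[7] Lee J-Y, Ward M J. On the asymptotic and numerical analyses of exponentially ill-conditioned singularly perturbed boundary value problems. Stud Appl Math, 1995, **94**: 271–326

[8] Navot I. An extension of the Euler–Maclaurin summation formula to functions with a branch singularity. J Math and Phys, 1961, **40**: 271–276

[9] Schatz A H. An observation concerning Ritz–Galerkin methods with indefinite bilinear forms. Math Comp, 1974, **28**: 959–962

[10] Wang H, Yang D P. Wellposedness of variable-coefficient conservative fractional elliptic differential equations. SIAM J Numer Anal, 2013, **51**: 1088–1107

[11] Yang D P, Wang H. Wellposedness and regularity of steady-state two-sided variable-coefficient conservative space-fractional diffusion equations. arXiv:1606.04912

[12] Zheng X C, Ervin V J, Wang H. An indirect finite element method for variable-coefficient space-fractional diffusion equations and its optimal-order error estimates. Commun Appl Math Comput, 2020, **2**: 147–162

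[13] Zheng X C, Ervin V J, Wang H. Analysis and Petrov–Galerkin numerical approximation for variable coefficient two-sided fractional diffusion, advection, reaction equations. arXiv:2203.11705

[14] Zhou Z J, Wang F Y, Zheng X C. Analysis and discretization for an optimal control problem of a variable-coefficient Riesz-fractional diffusion equation with pointwise control constraints. Acta Math Sci, 2023, **43B**(2): 640–654
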